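# Stochastic and Adversarial Online Learning without a Unique Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Several online algorithms combine roughly $\sqrt T$ regret against an adversary with logarithmic regret on stochastic losses that grow quadratically away from a single point. We remove the requirement that there be only one minimizer. Our first algorithm has no hyperparameters, and its regret is controlled by the distances from its iterates to an arbitrary convex set. It attains the optimal $O(\log T)$ stochastic regret for any set of minimizers, and $O(\sqrt{T\log T})$ adversarial regret. Our second algorithm evaluates each loss at a constant number of points and attains both optimal rates, $O(\log T)$ and $O(\sqrt T)$. The extra evaluations are necessary: a deterministic algorithm that sees one subgradient per round and has regret $O(\sqrt t)$ at all times can be forced to suffer $\Omega(\log^2T)$ stochastic regret.

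## 1 Extending Fast Rates from Points to Sets

In online convex optimization, a learner repeatedly picks $w_t$ from a convex set $W$ and is then shown a convex loss $\ell_t$. Its regret against $u\in W$ is

$$R_T(u)=\sum_{t=1}^T\ell_t(w_t)-\ell_t(u).$$

For $L$-Lipschitz losses on a domain of diameter $B$, the minimax regret has order $BL\sqrt T$. Writing $g_t$ for a subgradient of $\ell_t$ at $w_t$, Cutkosky and Boahen [1] obtained

$$R_T(u)=\tilde O\left(\sqrt{L\textstyle\sum_t\|g_t\|\|w_t-u\|^2}\right)$$

without tuning. They deduced $O(\log^4T)$ expected regret for stochastic losses that are *acutely convex* around a point, a class that includes quadratic growth around that point. Cutkosky and Orabona [2] lowered the exponent to two. The optimal pair $O(\sqrt T)$ and $O(\log T)$ was reached by Wang, Lu and Zhang [3]. Asgari [4] and Yang et al. [5] recently reached it with a single learner and no known gradient bound.

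These analyses cancel $\sum_t\|w_t-u\|^2$, for one fixed $u$, against the growth of the loss. The cancellation fails when there are two minimizers, which already happens for the median of a fair coin. MetaGrad [6] permits flat directions, but its Bernstein condition forbids gradient noise along them. Growth around a set is well studied in offline stochastic optimization [7, 8], where the goal is one accurate final point and there is no adversary.

We handle arbitrary sets of minimizers in the online problem. The table compares the rates under quadratic growth with an unknown constant.

| | Minimizers | Adversarial | Stochastic | Feedback per round |
|---|---|---|---|---|
| [1] | one point | $\tilde O(\sqrt T)$ | $O(\log^4T)$ | one subgradient |
| [2] | one point | $\tilde O(\sqrt T)$ | $O(\log^2T)$ | one subgradient |
| [3, 4, 5] | one point | $O(\sqrt T)$ | $O(\log T)$ | one subgradient |
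| Theorems 1, 3 | any set | $O(\sqrt{T\log T})$ | $O(\log T)$ | one subgradient |
| Theorem 4 | any set | $O(\sqrt T)$ | $O(\log T)$ | three subgradients, two values |
| Theorem 5 | a hyperplane | if $O(\sqrt t)$ for all $t$ | then $\Omega(\log^2T)$ | one subgradient |

The lower bound applies to the algorithms of [4, 5], so a sharper analysis of them could not give our results.

Section 2 explains the ideas and Section 3 presents the first algorithm. Section 4 contains the stochastic guarantees, the second algorithm and the lower bound. Section 5 gives examples, and Section 6 lists open problems. Longer proofs are in the appendices.

## 2 Overview of Approach

Let $W$ be a closed convex subset of a Hilbert space, with $0\in W$ and diameter $B\in(0,\infty)$. We write $\Pi_K$ for projection onto $K$, and set

$$L_t=\max_{s\le t}\|g_s\|\quad(L_0=0),\qquad S_t=\sum_{s\le t}\|g_s\|^2,\qquad \Gamma=\ln\big(e(1+B)T\big).$$

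The number $L$ bounds all Lipschitz constants and all returned subgradients. Neither $L$ nor $T$ is given to our algorithms.

For a nonempty closed convex $U\subseteq W$, define

$$V_T(U)=\sum_{t=1}^T\|g_t\|^2\operatorname{dist}(w_t,U)^2 .$$

We will bound $\sum_tg_t\cdot(w_t-u_t)$ by about $\sqrt{\Gamma V_T(U)}$, where $u_t\in U$ is determined before round $t$. If $U$ minimizes the expected loss, then moving the comparator inside $U$ costs nothing in expectation.

We divide time into $O(\log T)$ relevant epochs and center each at the average iterate of the preceding one, as in restarted stochastic gradient methods [9, 10]. Within an epoch we use coin betting [11], with a betting fraction learned online [2]. A fresh bettor in every epoch would pay a logarithm each time. Instead, we reset the fraction and keep the wealth. The logarithms of the wealth then telescope, and each epoch contributes only a constant.

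To reach $O(\sqrt T)$ as well, we must follow gradient descent as it wanders along $U$, without inheriting its distance from $U$. We occasionally take a copy of its iterate and use unplayed queries to move the copy close to $U$. We take copies more often only if we fall behind gradient descent. The lower bound shows that, with one subgradient per round, each excursion in a new direction costs order $\log T$.

## 3 CARRYBET

Both algorithms use the following subroutine. It modifies a wealth variable $\omega>0$ that persists between runs. Step 3 is the constraint reduction of [2, 12].

**Algorithm 1: SEGMENT$(K,c,\sigma,a)$.** The inputs are a closed convex set $K$, a center $c\in K$, a scale $\sigma>0$ and a weight $a\in(0,1]$. Set $\beta\leftarrow0$. In each round:

1. Receive a bound $h_t>0$, nondecreasing in $t$. Let $\beta_t$ be the projection of $\beta$ onto the ball of radius $1/(2h_t)$ about $0$.
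2. Set $z_t=c+\omega\beta_t$, output $y_t=\Pi_K(z_t)$, and receive $g_t$ with $\|g_t\|\le h_t$.
3. Let $\nu_t$ be the unit vector along $z_t-y_t$, or $0$ if $z_t=y_t$. Set $\tilde g_t=g_t+\max(0,-g_t\cdot\nu_t)\nu_t$.
4. Update $\omega\leftarrow\omega(1-a\tilde g_t\cdot\beta_t)$ and $\beta\leftarrow\beta_t-\dfrac{\tilde g_t}{\sigma(1-\tilde g_t\cdot\beta_t)}$.

We handle the unknown gradient scale by clipping [13].

**Algorithm 2: CARRYBET.** In epoch $0$, play $c_0=0$ up to and including the first round with a nonzero subgradient. Set $\omega\leftarrow0$. For $k=1,2,\dots$:

1. Let $\tau$ be the last round of epoch $k-1$. Set $\sigma_k=S_\tau$ and make the *deposit* $\omega\leftarrow\omega+L_\tau$.
2. Let $c_k$ be the average of the $w_t$ in epoch $k-1$, weighted by $\|g_t\|^2$.
3. Play the outputs of SEGMENT$(W,c_k,\sigma_k,1)$, giving it $h_t=L_{t-1}$ and the feedback $\bar g_t=(L_{t-1}/L_t)g_t$.
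4. End the epoch after the first round with $S_t\ge2\sigma_k$.

A round takes one projection onto $W$ and a constant number of vector operations.

### 3.1 Regret Analysis

**Theorem 1.** *Fix any loss sequence, any $T$ and any nonempty closed convex $U\subseteq W$. For $t$ in epoch $k$, let $u_t=\Pi_U(c_k)$. Then CARRYBET satisfies*

$$\sum_{t=1}^Tg_t\cdot(w_t-u_t)\le17\sqrt{\Gamma V_T(U)}+(31B+5)L_T\Gamma .$$

The proof is in Appendix B. The case $U=\{u\}$ sharpens the leading term of [1, Corollary 2]. It also gives the adversarial bound $R_T(u)\le17B\sqrt{\Gamma S_T}+(31B+5)L_T\Gamma$.

## 4 Logarithmic Regret with Many Minimizers

Write $\mathbb E_t$ for expectation given the history before round $t$. Call a quantity *predictable* if that history determines it. The losses are *stochastic with mean $\ell$* if $\mathbb E_t[\ell_t(w)]=\ell(w)$ for every predictable $w$. Independent losses with a common mean are an example.

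From now on, $U=\operatorname{argmin}_W\ell$ and $\Delta(w)=\ell(w)-\min_W\ell$. The expected regret against any fixed $u\in U$ is $\bar R_T=\mathbb E\sum_{t\le T}\Delta(w_t)$. For predictable $w\in W$ and $u\in U$, and for $g\in\partial\ell_t(w)$, convexity gives

$$\mathbb E_t[g\cdot(w-u)]\ge\Delta(w).\tag{1}$$

**Definition 2.** *The subgradients are $\alpha$-acutely convex around $U$ if, for all $t$ and all $u\in U$,*

$$\mathbb E_t[g_t]\cdot(w_t-u)\ge\alpha\,\mathbb E_t[\|g_t\|]\operatorname{dist}(w_t,U)^2 .$$

*The mean loss has $\mu$-quadratic growth if $\Delta(w)\ge\frac\mu2\operatorname{dist}(w,U)^2$ on $W$.*

For a singleton $U$, the first condition is that of [1, Definition 6]. By (1), the second implies the first with $\alpha=\mu/(2L)$.

**Theorem 3.** *Under $\alpha$-acute convexity around $U$, CARRYBET has*

$$\bar R_T\le\left(\frac{289}\alpha+62B+10\right)L\Gamma .$$

*Proof.* Let $X=\mathbb E\sum_tg_t\cdot(w_t-u_t)$, with $u_t$ as in Theorem 1. The $u_t$ are predictable, so $\bar R_T\le X$ by (1), and $\mathbb EV_T(U)\le LX/\alpha$ by Definition 2. Theorem 1 and Jensen's inequality give

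$$X\le17\sqrt{\Gamma LX/\alpha}+(31B+5)L\Gamma\le\frac X2+\frac{289L\Gamma}{2\alpha}+(31B+5)L\Gamma.\qquad\square$$

The order $\log T$ is optimal, since Hazan and Kale [9] prove an $\Omega((L^2/\mu)\log T)$ lower bound for i.i.d. $\mu$-strongly convex losses.

### 4.1 Optimal Regret in Both Settings

We now let the learner evaluate $\ell_t$ at a few predictable points besides $w_t$. Rescale the domain so that $B=1$, and put $A=2^{20}$.

**Algorithm 3: TRACKBET.**

*Default points.* Run a separate copy of CARRYBET on the subgradients at its own iterates $v_t$. For $k\ge1$ and $2^k\le t<2^{k+1}$, let $p_t$ be the average of $v_s$ over $2^{k-1}\le s<2^k$.

*Start.* Play $0$ until a nonzero subgradient $g$ arrives. Set $h=2\|g\|$, $N=1$ and $\omega=1$.

*Phases.* A phase lasts at most $N=16^J$ rounds. Put $H=h\sqrt N$. Throughout the phase, run gradient descent from $0$:

$$x_{t+1}=\Pi_W(x_t-g_t^x/H),\qquad g^x_t\in\partial\ell_t(x_t).$$

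Record $D_t=\ell_t(w_t)-\ell_t(x_t)$. The phase starts at level $0$.

*Levels.* Put $n_i=N/16^i$, $\rho_i=4^{-i}$ and $H_i=2^{-i}H$. When level $i$ begins, and again when it ends, clip $\omega$ to $[h,H_i]$. At level $J$, play $x_t$ for the rest of the phase. A level $i<J$ is divided into blocks of $n_i$ rounds:

1. Play $p_t$ in blocks 1 and 2.
2. During each block $j\ge2$, run a *call* and play its result throughout block $j+1$.
3. As soon as $\sum_{t\in I}D_t>AH_i$ for some interval $I$ within the level, discard the current call and move to level $i+1$.

*Calls.* Let $x$ be the gradient descent iterate in the first round of the block. Set $K=\{w\in W:\|w-x\|\le\rho_i\}$ and $c=x$. For $s=1,2,4,\dots,n_i/2$, run SEGMENT$(K,c,sh^2,s/n_i)$ for $s$ rounds, with bound $h$ and feedback $g_t^y\in\partial\ell_t(y_t)$. After each segment, replace $c$ by the average of its outputs. The result is the last $c$.

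*End of a phase.* Let $m_t$ be the largest of $\|g_t^x\|$, $\|g_t^y\|$ and $|D_t|/\|w_t-x_t\|$, omitting undefined terms. If $m_t>h$, the round is an *overflow*: skip its SEGMENT update, end the phase, and then set $h\leftarrow2m_t$. If $N$ rounds pass without overflow, end the phase and set $N\leftarrow16N$.

**Theorem 4.** *There is an absolute constant $C_0$ such that, for every $T$, TRACKBET satisfies*

$$R_T(u)\le C_0BL\sqrt T$$

*for every loss sequence and every $u\in W$. For stochastic losses with $\mu$-quadratic growth around any set of minimizers, it also satisfies*

$$\bar R_T\le C_0\left(\frac{L^2}\mu+BL\right)\ln(2eT).$$

The proof is in Appendix C. The algorithm is told nothing about $U$, $\mu$, $L$ or $T$.

### 4.2 A Lower Bound for One Subgradient per Round

**Theorem 5.** *Let $d\ge160$, $T=4^d$ and $W=\{(x,y)\in\mathbb R^d\times\mathbb R:\|x\|\le1,\ |y|\le1\}$. Consider a deterministic algorithm that observes only $g_t$. Suppose that $R_t(u)\le C\sqrt t$ for all $t\le T$, all $u\in W$ and all linear losses with $\|g_t\|\le7$. Then there are $13$-Lipschitz stochastic losses with $1$-quadratic growth on which*

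$$\bar R_T\ge\frac{e^{-8(C+7)^2}}{45}\,d^2-2d .$$

The proof is in Appendix D. Since $d=\log_4T$, a constant $C$ forces $\Omega(\log^2T)$ regret. Conversely, a dimension-free $O(\log T)$ guarantee forces $C=\Omega(\sqrt{\log\log T})$.

## 5 Examples of Acute Convexity around a Set

**Proposition 6.** *Let $W$ be a polytope, and draw the $\ell_t$ i.i.d. from a finite family of convex piecewise linear functions. Then the mean loss has $\mu$-quadratic growth for some $\mu>0$.*

*Proof.* The mean loss is a maximum of finitely many affine functions $f_j$. Thus $U$ is defined by the inequalities of $W$ together with $f_j\le\min_W\ell$. Hoffman's theorem [14] bounds the distance to a nonempty polyhedron by a constant times the largest violation of its defining inequalities. Hence, for some $\gamma>0$ and all $w\in W$, we have $\Delta(w)\ge\gamma\operatorname{dist}(w,U)\ge(\gamma/B)\operatorname{dist}(w,U)^2$. $\square$

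Theorems 3 and 4 therefore cover the hinge and absolute losses on every finite data set over a polytope, with no uniqueness assumption.

For a concrete case, take $W=[-2,2]$ and $\ell_t(w)=|w-\xi_t|$ with fair signs $\xi_t$. Then $U=[-1,1]$ and $\Delta(w)=\operatorname{dist}(w,U)$, so $\mu=2$ works. In the interior of $U$, the subgradient has mean zero and norm one. Both the pointwise acute convexity of [1] and the Bernstein condition fail here.

## 6 Conclusions and Open Problems

Optimal adversarial and stochastic regret can be attained together without a unique minimizer. Unlike in the unique case, this takes more than one subgradient per round for deterministic anytime algorithms.

Three questions remain. First, with one subgradient, the adversarial cost of $O(\log T)$ stochastic regret is a factor between $\sqrt{\log\log T}$ and $\sqrt{\log T}$, and we have not determined it. Second, the noise in Theorem 5 depends on the history, so the lower bound leaves the i.i.d. case open. Third, TRACKBET uses the diameter, has very large constants, and is analyzed only under quadratic growth. A simpler version covering all of Definition 2 would be desirable.

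## References

[1] A. Cutkosky and K. Boahen. Stochastic and adversarial online learning without hyperparameters. NIPS, 2017.

[2] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.

[3] G. Wang, S. Lu and L. Zhang. Adaptivity and optimality: a universal algorithm for online convex optimization. UAI, 2019.

[4] K. Asgari. Gradient-only online convex optimization with a single quadratic leader. arXiv:2610.00190.

[5] W. Yang, M. Schliserman, P. Zhao, T. Koren and L. Zhang. Revisiting universal online convex optimization. arXiv:2612.49342.

[6] T. van Erven, W. Koolen and D. van der Hoeven. MetaGrad: adaptation using multiple learning rates in online learning. JMLR, 2021.

[7] Y. Xu, Q. Lin and T. Yang. Accelerate stochastic subgradient method by leveraging local growth condition. arXiv:1607.01027.

[8] M. Liu, X. Zhang, L. Zhang, R. Jin and T. Yang. Fast rates of ERM and stochastic approximation: adaptive to error bound conditions. NeurIPS, 2018.

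[9] E. Hazan and S. Kale. Beyond the regret minimization barrier. JMLR, 2014.

[10] Y. Carmon and O. Hinder. Making SGD parameter-free. COLT, 2022.

[11] F. Orabona and D. Pál. Coin betting and parameter-free online learning. NIPS, 2016.

[12] A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. ICML, 2020.

[13] A. Cutkosky. Artificial constraints and hints for unbounded online learning. COLT, 2019.

[14] A. Hoffman. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards, 1952.

[15] Z. Mhammedi, W. Koolen and T. van Erven. Lipschitz adaptivity with multiple learning rates in online learning. COLT, 2019.

## A Facts from the Literature

**Gradient descent.** If $x_{t+1}$ is the projection of $x_t-\eta g_t$ onto a closed convex set containing $u$, then

$$\|x_{t+1}-u\|^2\le\|x_t-u\|^2-2\eta\,g_t\cdot(x_t-u)+\eta^2\|g_t\|^2.\tag{2}$$

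Summing from round $s$ gives $\sum_t g_t\cdot(x_t-u)\le\|x_s-u\|^2/(2\eta)+\frac\eta2\sum_t\|g_t\|^2$.

**Constraint reduction [2, 12].** In SEGMENT, for all $u\in K$,

$$\|\tilde g_t\|\le\|g_t\|,\qquad g_t\cdot(y_t-u)\le\tilde g_t\cdot(z_t-u).\tag{3}$$

Indeed, $\tilde g_t$ is either $g_t$ or its projection orthogonal to $\nu_t$. The second inequality follows from $\nu_t\cdot(y_t-u)\ge0$ and $\tilde g_t\cdot(z_t-y_t)\ge0$.

**Probability.** A finite mean-zero martingale satisfies Doob's inequality $\Pr(\max_t|M_t|>x)\le\mathbb EM_{\rm end}^2/x^2$. For bounded $F$, the Donsker–Varadhan inequality states that $\mathrm{KL}(P\|Q)\ge\mathbb E_PF-\ln\mathbb E_Qe^F$. A random sign with mean $b$ has divergence at most $b^2$ from a fair sign.

## B Proof of Theorem 1

For $\Lambda>0$, define $\Phi(\omega)=\omega-\Lambda\ln(\omega/\Lambda)$. This function is positive, convex and minimized at $\Lambda$, and $\Phi'\le1$.

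**Lemma 7.** *Suppose SEGMENT runs with bounds $h_t\le h$ and moves the wealth from $\omega$ to $\omega'$. Let $S=\sum_t\|g_t\|^2$, $u\in K$ and $r=\|u-c\|$. Then*

$$a\sum_tg_t\cdot(y_t-u)\le\omega-\omega'+ar\sum_t\|g_t\|.\tag{4}$$

*If $\Lambda\ge2hr$, then also*

$$a\sum_tg_t\cdot(y_t-u)\le\Phi(\omega)-\Phi(\omega')+a\left[\frac{(S+\sigma/2)r^2}\Lambda+\frac{2\Lambda S}\sigma\right].\tag{5}$$

*Proof.* The wealth stays positive because $|\tilde g_t\cdot\beta_t|\le1/2$. By (3) and the wealth update,

$$a\sum_tg_t\cdot(y_t-u)\le\omega-\omega'-a\sum_t\tilde g_t\cdot(u-c).\tag{6}$$

This gives (4).

The $\beta_t$ are gradient descent iterates with step $1/\sigma$ on the convex functions $f_t(\beta)=-\ln(1-\tilde g_t\cdot\beta)$, and $\|\nabla f_t(\beta_t)\|\le2\|g_t\|$. The point $b=(u-c)/\Lambda$ lies in every ball used. By (2), and since $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$,

$$\sum_tf_t(\beta_t)\le\sum_t\tilde g_t\cdot b+(S+\sigma/2)\|b\|^2+2S/\sigma.$$

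Concavity gives $\ln(1-ax)\ge a\ln(1-x)$, so $\ln(\omega/\omega')\le a\sum_tf_t(\beta_t)$. Multiply by $\Lambda$ and combine with (6) to get (5). $\square$

*Proof of Theorem 1.* Write $G=L_T$ and $V=V_T(U)$. We may assume $G>0$. Fix $\Lambda\in[2BG,2BG\sqrt T]$, and set $\bar g_t=0$ in epoch $0$. Since $\|g_t-\bar g_t\|=L_t-L_{t-1}$, replacing every $g_t$ by $\bar g_t$ changes the left side by at most $BG$.

Every round $t$ of epoch $k\ge1$ has $S_{t-1}<2\sigma_k$, and therefore $L_{t-1}^2\le\sigma_k$. Treating the last round separately gives

$$\sum_{t\in\text{epoch }k}\|\bar g_t\|^2\le2\sigma_k.\tag{7}$$

The weights defining $c_k$ sum to at least $\sigma_k/2$. Convexity of $\operatorname{dist}(\cdot,U)^2$ then gives

$$\sum_k\sigma_k\operatorname{dist}(c_k,U)^2\le2V.\tag{8}$$

In the spirit of [15], call an epoch $k\ge1$ *early* if $\sigma_k<G^2/T$, and *late* otherwise. The $\sigma_k$ at least double and are at most $TG^2$. Hence there are $m\le1+2\log_2T$ late epochs.

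Over the early epochs, (7) gives $\sum\|\bar g_t\|^2\le4G^2/T$, so $\sum\|\bar g_t\|\le2G$. Their deposits total at most $\sum\sqrt{\sigma_k}\le4G$. If $m=0$, then (4) bounds the left side of the theorem by $3BG+4G$, and we are done.

Otherwise, let $\omega_*$ be the wealth just after the deposit of the first late epoch $k$. Then $\omega_*\ge\sqrt{\sigma_k/T}\ge G/T$. Apply (4) to the early epochs and (5) to the late ones. A deposit raises both $\omega$ and $\Phi(\omega)$ by at most its size. The wealth terms therefore telescope to at most

$$(4+m)G-\omega_*+\Phi(\omega_*)\le(4+m)G+\Lambda\ln(2BT^{3/2}).$$

By (7) and (8), the bracketed terms in (5) total at most $5V/\Lambda+4m\Lambda$. Moreover, $4+m\le5\Gamma$ and $4m+\ln(2BT^{3/2})\le14\Gamma$. Thus

$$\sum_tg_t\cdot(w_t-u_t)\le\frac{5V}\Lambda+14\Gamma\Lambda+3BG+5G\Gamma.$$

Take $\Lambda=\max\{2BG,\sqrt{5V/(14\Gamma)}\}$, which is allowed because $V\le B^2G^2T$. The result follows from $2\sqrt{70}<17$. $\square$

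## C Proof of Theorem 4

We work with $B=1$, so $\Gamma=\ln(2eT)$. Rescaling replaces $L$ by $BL$ and $\mu$ by $B^2\mu$, which gives the general statement. Only rounds $t\le T$ are considered.

### C.1 Adversarial Losses

In every round $t$ of a phase, $h\le2L$ and $N\le16t$. Hence $H\le8L\sqrt T$. Also, $H$ at least doubles from each phase to the next.

Let $I$ be an interval within one phase that contains no overflow. By (2), the regret of $x_t$ on $I$ is at most $H$. Level $i$ contributes at most $AH_i+h\le(A+1)H_i$ to $\sum_{t\in I}D_t$. Therefore, for all $u\in W$,

$$\sum_{t\in I}\ell_t(w_t)-\ell_t(u)\le(2A+3)H.\tag{9}$$

An overflow round has regret at most $2m_t$. These values $m_t\le L$ at least double from one overflow to the next, so overflows contribute at most $4L$. The rounds before the first phase contribute at most $L$. Summing gives $R_T(u)\le16(2A+3)L\sqrt T+5L$.

### C.2 Stochastic Losses

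Use $\Phi$ with $\Lambda=864L^2/\mu+4L$, and note that $\Lambda\ge2h$. Call level $i$ *admissible* if $32^i\Gamma\Lambda\le H$. Level $J$ is never admissible. An admissible level satisfies

$$16^i\Gamma\Lambda\le H_i,\qquad L\le\rho_iH,\qquad \ln(\Lambda/h)\le\ln\sqrt N\le\Gamma.\tag{10}$$

For the analysis only, declare a phase *abandoned* at the beginning of its first round $t$ in which one of the following holds:

- **(i)** The current level is not admissible.
- **(ii)** A call starts with $\operatorname{dist}(x_t,U)>\rho_i/2$.
- **(iii)** $N\Delta(p_t)>H$.

The rounds of a phase before abandonment are *regular*. Regularity is predictable. A level is *reached* if it begins and all earlier rounds of its phase are regular. We will bound the regret of regular rounds using the wealth, and that of the other rounds using (9).

**Lemma 8.** *Consider a call whose first round is regular. Let $Y=\sum_ta_t\Delta(y_t)$ over its regular rounds, where $a_t$ is the weight of the current segment. Let $\delta$ be the net decrease of $\Phi(\omega)$ caused by SEGMENT in those rounds. Conditionally on the start of the call,*

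$$\mathbb EY\le2\,\mathbb E\delta+8\Lambda.$$

*If the call finishes within regular rounds, its result $c$ satisfies $n_i\Delta(c)\le4Y$.*

*Proof.* Write $\rho=\rho_i$. We first show that every $y\in K$ satisfies

$$\operatorname{dist}(y,U\cap K)\le3\operatorname{dist}(y,U).\tag{11}$$

Let $\epsilon=\operatorname{dist}(y,U)$, $\gamma=\epsilon/(\epsilon+\rho/2)$ and $u=(1-\gamma)\Pi_Uy+\gamma\Pi_Ux$. Then $\|u-x\|\le(1-\gamma)(\rho+\epsilon)+\gamma\rho/2=\rho$, so $u\in U\cap K$. Projection is nonexpansive, so $\|u-\Pi_Uy\|\le\gamma\rho\le2\epsilon$. This proves (11).

Apply (5) to the regular, non-overflow rounds of each segment, with the predictable comparator $u_t=\Pi_{U\cap K}(c)$. For a segment of planned length $s$, we have $S\le\sigma=sh^2$. The last term of (5) is thus at most

$$\frac s{n_i}\cdot\frac{3sh^2r^2}{2\Lambda}+\frac s{n_i}\cdot2\Lambda.$$

The second summands total at most $2\Lambda$. For $s=1$, the first summand is at most $\Lambda$.

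For $s\ge2$, quadratic growth, (11) and convexity give $r^2\le\frac{36}{\mu s}\sum'\Delta(y_t)$, where $\sum'$ runs over the preceding segment. The first summand is then at most

$$\frac{108h^2}{\mu\Lambda}\sum\nolimits'a_t\Delta(y_t)\le\frac12\sum\nolimits'a_t\Delta(y_t).$$

A possible overflow round adds at most $L\le\Lambda$. Hence, over the regular rounds,

$$\sum_ta_tg_t^y\cdot(y_t-u_t)\le\delta+Y/2+4\Lambda .$$

By (1), the left side has expectation at least $\mathbb EY$, which proves the first claim. The second follows from convexity, since the last segment has length $n_i/2$ and weight $1/2$. $\square$

**Lemma 9.** *Condition on the start of a reached admissible level $i$. Level $i+1$ is reached with probability at most $2^{-13}$. The phase is abandoned through (ii) during level $i$ with probability at most $4\cdot2^{12i}\Lambda/H$.*

*Proof.* Let $\chi_t$ indicate that $t$ is a regular round of this level. From the start of the level, $\chi_t$ is predictable and nonincreasing.

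*Drift.* Put $Z=\sum_t\chi_t\Delta(w_t)$. After the initial clip, (10) gives $\Phi(\omega)\le H_i+\Gamma\Lambda\le2H_i$. Since $\Phi>0$, the values $\delta$ of this level's calls sum to at most $2H_i$. There are at most $16^i$ calls, so Lemma 8 gives $\mathbb E\sum Y\le12H_i$. By (iii), the default points contribute at most $2n_iH/N\le2H_i$ to $Z$. Thus $\mathbb EZ\le50H_i$.

*Fluctuation.* Consider a round $t$ after the first two blocks, and let $s$ be the first round of the preceding block. Condition on the history before $s$, with $\chi_s=1$, and let $u=\Pi_Ux_s$. At most one round is an overflow, so (1), (2) and (10) give

$$\mathbb E[\chi_t\|x_t-u\|^2]\le\frac{\rho_i^2}4+\frac{2n_ih^2+L^2}{H^2}\le\frac{13}4\rho_i^2.$$

When $\chi_t=1$, we also have $\|w_t-u\|\le3\rho_i/2$. Hence $\mathbb E[\chi_t\|w_t-x_t\|^2]\le11\rho_i^2$. The martingale $M$ with increments $\chi_t(D_t-\mathbb E_tD_t)$ therefore satisfies

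$$\mathbb EM_{\rm end}^2\le\mathbb E\sum_t\chi_tD_t^2\le L^2+h^2(2n_i+11N\rho_i^2)\le14H_i^2.$$

Since $\mathbb E_tD_t\le\Delta(w_t)$, reaching level $i+1$ requires $Z+2\max|M|>AH_i$. By the inequalities of Markov and Doob, this has probability at most $100/A+224/A^2\le2^{-13}$.

*Distance.* Let $e_t=\mathbb E[\chi_t\operatorname{dist}(x_t,U)^2]$ and $q=\max(0,1-\mu/H)$. Using (1) and (2) with $u=\Pi_Ux_t$ gives

$$e_{t+1}\le qe_t+\mathbb E[\chi_t\|g_t^x\|^2]/H^2.$$

Each call starts at least $n_i$ rounds into the level, and $q^{n_i}\le H/(\mu n_i)=16^ih^2/(\mu H)$. At such a round,

$$e_t\le\frac{16^ih^2}{\mu H}+\frac{h^2}{H^2}\left(1+\frac H\mu\right)+\frac{L^2}{H^2}\le\frac{16^i\Lambda}H.$$

Apply Markov's inequality at threshold $\rho_i^2/4$ and take a union bound over at most $16^i$ calls. $\square$

*Completing the proof.* Call a phase *large* if $H\ge\Gamma\Lambda$. Only large phases have regular rounds, and there are at most $2\Gamma$ of them. Given the start of a phase, level $i$ is reached with probability at most $2^{-13i}$. The expected number of calls starting in regular rounds is therefore at most $2\Gamma\sum_i16^i2^{-13i}\le4\Gamma$.

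Let $F=\sum_{k\ge1:\,2^k\le T}2^k\Delta(p_{2^k})$. Convexity gives $F\le2\sum_t\Delta(v_t)$, so $\mathbb EF=O(\Gamma\Lambda)$ by Theorem 3.

Let $\mathcal H$ be the sum of $H$ over the abandoned phases. We bound the contribution of each cause.

- **(i)** Let $i$ be the first inadmissible level. It is reached with probability at most $32^{-2i}\le\min\{1,(\Gamma\Lambda/H)^2\}$. Since $H$ at least doubles, the expected contribution is at most $4\Gamma\Lambda$.
- **(ii)** By Lemma 9, each large phase contributes at most $\sum_i2^{-13i}\cdot4\cdot2^{12i}\Lambda\le8\Lambda$ in expectation.
- **(iii)** A phase abandoned in this way at $t\in[2^k,2^{k+1})$ has $H<32\cdot2^k\Delta(p_{2^k})$. Since $H$ at least doubles, these phases contribute at most $64F$ in total.

Thus $\mathbb E\mathcal H=O(\Gamma\Lambda)$.

Next consider a maximal run of consecutive regular rounds. Every clip within it is to an interval containing $\Lambda$, so no clip increases $\Phi$. The values $\delta$ in the run therefore sum to at most the value of $\Phi$ in its first round.

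The run starts with a large phase that follows an abandoned one, since the very first phase is not large. Let $H'$ be the parameter of that abandoned phase. The two clips between the phases ensure $h\le\omega\le\max(H',h)$, so $\Phi(\omega)\le H'+2\Gamma\Lambda$ by (10). We have $H'\ge\Gamma\Lambda$ for all runs but at most one. Hence, over all calls,

$$\sum\delta\le3\mathcal H+2\Gamma\Lambda.$$

Lemma 8 now gives $\mathbb E\sum Y=O(\Gamma\Lambda)$. The regular rounds contribute at most $4\sum Y+F$ to $\sum_t\Delta(w_t)$.

The remaining rounds form a predictable set. Their expected contribution thus equals their expected regret against a fixed $u\in U$. By (9) and the overflow bound, this is at most $(2A+3)\mathbb E\mathcal H+5L$. Altogether, $\bar R_T=O(\Gamma\Lambda)$. $\square$

## D Proof of Theorem 5

The minimizers will form an unknown hyperplane. The adversarial guarantee forces the learner to travel along it in many independent directions. Doing this accurately requires information, and information costs regret.

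Put $M=2\sqrt2(C+7)$ and $p=e^{-M^2}/9$. We may assume $M^2\le2^d$, since otherwise the claimed bound is negative.

### D.1 The Losses

Draw $\theta$ uniformly from the ball of radius $1/d$ in $\mathbb R^d$, and let $\ell(x,y)=\frac12(y-\theta\cdot x)^2$. Since $(x,\theta\cdot x)\in U$, this has $1$-quadratic growth. Write $w_t=(x_t,y_t)$ and $r_t=y_t-\theta\cdot x_t$, so that $|r_t|\le2$. For every $u\in U$, we have $\nabla\ell(w_t)\cdot(w_t-u)=r_t^2$.

For $k=1,\dots,d$, let $n_k=2^{d+k-1}$ and $I_k=(n_k,2n_k]$. Let $(\bar x_k,\bar y_k)$ be the average play over $I_k$. Before $I_k$ begins, choose by a fixed rule a unit vector $e_k$ orthogonal to $\bar x_1,\dots,\bar x_{k-1}$. For $t\in I_k$, set

$$g_t=\left(\frac4{\sqrt d}s_t-\xi_te_k,\ 4s_t'\right).$$

For $t\le2^d$, omit the term $\xi_te_k$. Given $\theta$ and the past, the variables $s_{t,1},\dots,s_{t,d},s_t',\xi_t$ are independent signs with means

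$$\mathbb E_ts_{t,j}=-\sqrt d\,\theta_jr_t/4,\qquad\mathbb E_ts_t'=r_t/4,\qquad\mathbb E_t\xi_t=0.$$

Then $\|g_t\|\le7$, and $\zeta_t=g_t-\nabla\ell(w_t)$ has conditional mean zero. The losses $\ell_t(w)=\ell(w)+\zeta_t\cdot w$ are convex and $13$-Lipschitz, have mean $\ell$, and satisfy $\nabla\ell_t(w_t)=g_t$.

Let $P$ be the joint law of $\theta$ and all the signs, and let $R=\frac12\mathbb E_P\sum_tr_t^2$. This is the average of $\bar R_T$ over $\theta$, so it suffices to bound $R$ from below.

### D.2 The Learner Must Move

We claim that $P(\bar x_k\cdot e_k\ge1/4)\ge p$ for each $k$. Write $n=n_k$ and $\gamma=M/\sqrt n\le1$. Let $P'$ be the law obtained by changing the mean of $\xi_t$ to $\gamma$ for $t\in I_k$.

The comparator $u=(e_k,\theta\cdot e_k)\in U$ has norm at most $\sqrt2$. Over the first $n$ rounds,

$$\mathbb E_{P'}\sum_{t\le n}g_t\cdot(w_t-u)\ge-\sqrt2\,\mathbb E\Big\|\sum_{t\le n}\zeta_t\Big\|\ge-7\sqrt{2n}.$$

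For $t\in I_k$, the conditional mean of $g_t\cdot(w_t-u)$ under $P'$ is $r_t^2+\gamma(1-x_t\cdot e_k)$. The algorithm sees only the $g_t$, so its guarantee for linear losses applies on every path. At time $2n$, this gives

$$M\sqrt n\,\big(1-\mathbb E_{P'}[\bar x_k\cdot e_k]\big)\le(C+7)\sqrt{2n}.$$

Hence $\mathbb E_{P'}[\bar x_k\cdot e_k]\ge1/2$. As $\bar x_k\cdot e_k\le1$, it follows that $P'(\bar x_k\cdot e_k\ge1/4)\ge1/3$.

The density $dP'/dP=\prod_{t\in I_k}(1+\gamma\xi_t)$ has second moment $(1+\gamma^2)^n\le e^{M^2}$ under $P$. Cauchy–Schwarz now proves the claim.

Set $\epsilon=2^{-d/4}$. Call $k$ *successful* if $\bar x_k\cdot e_k\ge1/4$ and $|\bar y_k-\theta\cdot\bar x_k|\le\epsilon$. Let $X$ count the successful indices. Since $|\bar y_k-\theta\cdot\bar x_k|^2\le2^{-d}\sum_{t\in I_k}r_t^2$, Markov's inequality gives

$$\mathbb E_PX\ge pd-2^{1-d/2}R.\tag{12}$$

### D.3 Accurate Moves Require Information

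Let $Q$ be the law under which $\theta$ has the same prior and all signs are fair and independent of it. By the chain rule,

$$\mathrm{KL}(P\|Q)\le\mathbb E_P\sum_t\frac{(1+d\|\theta\|^2)r_t^2}{16}\le\frac R4.\tag{13}$$

Under $Q$, the plays are independent of $\theta$. Condition on them, and fix a set $\mathcal S$ of $m$ indices, each with $\bar x_k\cdot e_k\ge1/4$. Each of these $\bar x_k$ is at distance at least $1/4$ from the span of the earlier ones. They therefore span a parallelepiped of $m$-dimensional volume at least $4^{-m}$. Success on all of $\mathcal S$ confines the projection of $\theta$ onto their span to a set of volume at most $(8\epsilon)^m$.

Let $\kappa_j$ be the volume of the unit ball in $\mathbb R^j$. Inscribing a double cone shows that $\kappa_j\ge2\kappa_{j-1}/j$. The projection of $\theta$ thus has density at most $d^m\kappa_{d-m}/\kappa_d\le(d^2/2)^m$.

Put $q=4d^2\epsilon$. We have shown that, for every $\mathcal S\subseteq\{1,\dots,d\}$, all its indices succeed with $Q$-probability at most $q^{|\mathcal S|}$. Consequently,

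$$\mathbb E_Q(1+1/q)^X=\sum_{\mathcal S}q^{-|\mathcal S|}\,Q(\text{all of }\mathcal S\text{ succeed})\le2^d.$$

For $d\ge160$, we have $\ln(1/q)\ge d/10$. The Donsker–Varadhan inequality, together with (12) and (13), gives

$$\frac R4\ge\frac d{10}\left(pd-2^{1-d/2}R\right)-d\ln2.$$

Since $\frac d{10}2^{1-d/2}\le\frac14$, we conclude that $R\ge pd^2/5-2d$, which is the stated bound. $\square$
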